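# Aggregating Distinct Objects: When Adaptive Flajolet–Martin Bits Are Universal, and When They Are Not

Claude

*Autonomous unpublished manuscript*

## Abstract

Sketches for distinct objects usually cope with duplicates in one of two ways. They keep Flajolet–Martin bits, each recording whether any object from a given set has occurred, or they keep the objects with the smallest hash values. We ask whether a small-space algorithm has any other way.

Suppose first that an algorithm must stay correct when the order and the repetitions are chosen with knowledge of its random seed, as every deterministic algorithm does. We prove that for every exact, approximate or search task on a domain of size $m$, such a one-scan algorithm with $s$ bits can be simulated by $O(s\log^2 m)$ adaptively chosen bits of this kind. No accuracy or confidence is lost. The algorithm need only be correct on streams of length at most $m^2$. The simulation is not time efficient.

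If instead the whole stream is fixed before the seed, the statement fails exponentially. We construct an aggregate that a non-uniform randomized algorithm approximates over sliding windows of arbitrary lengths in polylogarithmic space. Yet order- and duplicate-insensitive sketches need $m^{\Omega(1)}$ bits for it, in any number of rounds.

## 1 Introduction

A monitoring system rarely sees an object only once. A vehicle passes many detectors, a client submits many orders, and a sensor network sends one reading along several routes. The quantity of interest depends on the set of distinct objects, but there is too little memory to remove the duplicates.

The standard remedies come from distinct counting. Flajolet and Martin (FM) [12] keep bits that record whether the stream has met certain subsets of the domain. We call such a bit, for an arbitrary subset, a *test*. Bar-Yossef *et al.* [5] keep the $k$ objects with the smallest hash values.

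Zhang, Zhang, Cheema and Lin [25] carry both devices to sliding windows of arbitrary lengths, the first by replacing bits with time-stamps and the second by keeping a $k$-skyband. They point out that the same devices serve for range counting, heavy hitters and fault-tolerant distributed computation. Nearly matching space bounds for counting itself were later given in [6]. We study the wider question that their observation raises: *can every aggregate that is computable in small space despite duplicates be computed from tests and samples?*

For sufficiently long streams with deletions, the corresponding question has a known answer: every algorithm can be replaced by a linear sketch [13, 21]. Those proofs cancel updates, which is impossible when objects only arrive. Without deletions, the closest results we know cover exactly specified total functions [11, 18], or assume that the memory state is already insensitive to order and duplicates [9]. They do not cover general approximation and search algorithms, whose state and answer may both depend on the order.

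The answer turns on the order of two quantifiers. Call an algorithm *tolerant* if, for every stream, most seeds give a correct answer. Call it *resilient* if, for every set of objects, most seeds give a correct answer however those objects are ordered and repeated. Correct deterministic algorithms are resilient, and so are the sketches of [5, 12]. We prove the following.

1. **For resilient algorithms, tests and samples are universal.** Any resilient one-scan algorithm with $s$ bits can be simulated by $O(s\log^2 m)$ adaptive tests (Theorem 1). This characterizes the cost of resilient multi-round aggregation, for every task, within a factor $O(\log^2 m)$ (Theorem 2). For $\log m\le s\le m$ and $r\le\lceil\log m\rceil$, the algorithm can also be simulated by $r$ adaptive samples of size $O(s(m/s)^{1/r})$, with additional failure probability $1/m$ (Theorem 3). Computation time is unrestricted in these simulations.

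2. **For tolerant algorithms, they are not.** There is an aggregate, defined on every set, that has an $\epsilon$-approximation over arbitrary sliding windows in polylogarithmic space for each fixed $\epsilon$. The algorithm is non-uniform and has a free random seed. The same aggregate needs $m^{\Omega(1)}$ adaptive tests, and hence $m^{\Omega(1)}$ bits in every resilient protocol (Theorems 4 and 5).

Section 2 gives definitions and earlier work. Sections 3 and 4 prove the two contributions. Section 5 derives consequences for networks, deletions and coresets, and shows that the dependence on the number of rounds is nearly tight. Section 6 concludes.

## 2 Background Information

### 2.1 Problem Statement

Objects come from $\mathcal D=\{1,\dots,m\}$, where $m\ge2$. Logarithms are binary. A stream is a *delivery* of $A\subseteq\mathcal D$ if its set of distinct objects is $A$. A *task* $F$ assigns to each $A$ a set $F(A)$ of acceptable answers. For example, $\epsilon$-approximation of an aggregate $f$ accepts the interval $[(1-\epsilon)f(A),(1+\epsilon)f(A)]$. Search problems and promise problems are also tasks.

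An *$s$-bit scan*, for an integer $s\ge1$, has a free, read-only random seed. For each seed it is an automaton over $\mathcal D$ with at most $2^s$ states and an answer attached to each state. Transitions are arbitrary functions, so only the memory kept between elements is charged. On streams of polynomial length, an algorithm that reads a clock or tosses coins as it goes fits this model after adding a counter of $O(\log m)$ bits.

A scan solves $F$ with confidence $1-\delta$ in one of two senses.

- **Tolerant.** For every $A$ and every delivery of $A$, with probability at least $1-\delta$ the answer lies in $F(A)$.
- **Resilient.** For every $A$, with probability at least $1-\delta$ the answer lies in $F(A)$ for every delivery of $A$.

In the second definition we require only deliveries of length at most $m^2$. Resilience models data that are independent of the seed but travel through a network whose behaviour may depend on it.

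We compare scans with two ways of accessing $A$.

- A **test** names $Q\subseteq\mathcal D$ and learns whether $A\cap Q\ne\emptyset$. This is also called an OR query or a group test.
- A **$k$-sample** names $U\subseteq\mathcal D$ and receives the first $k$ objects of $A\cap U$ in a fresh, uniformly random order of $\mathcal D$. If there are fewer than $k$, it receives all of them.

For sliding windows we follow [25]. Elements carry increasing positive integer time-stamps of at most $L$, where $L\ge2$. A query names a time $t$, and $A$ is the set of objects observed at or after $t$. The confidence guarantee applies to each fixed stream and each fixed $t$.

### 2.2 Related Work

#### 2.2.1 Duplicate-Insensitive Sketches

Nath *et al.* [22] formalized order- and duplicate-insensitive (ODI) sketches. The state of such a sketch depends only on the seed and on $A$, so tolerance and resilience coincide for it. Cohen *et al.* [9] show that every value of an $s$-bit union-composable sketch is attained by at most $s$ of the input objects. Our Lemma 1 is an analogue for arbitrary automata.

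#### 2.2.2 Simulations and Separations

Feldman *et al.* [11] make deterministic algorithms for total symmetric functions mergeable, and show that this fails for promise problems. Kallaugher and Price [17] separate streaming from linear sketching exponentially on restricted streams. Both separations concern one round of sketching, whereas Theorem 5 allows any number.

After complementing inputs, a theorem of Knop *et al.* [18] converts a deterministic two-party protocol for $f(A\cup B)$ into tests, with polynomial overhead, when $f$ is a total Boolean function. Theorem 1 assumes a scan instead of a two-party protocol. In return it covers every task and is linear in $s$.

#### 2.2.3 Sampling and Pruning

Alternating between sampling and discarding is familiar from linear programming [8], graph filtering [20] and greedy optimization [19]. Its analysis often rests on the sampling lemma of Gärtner and Welzl [14]. There the discarding rule comes from the structure of the problem. We derive one from the memory bound alone. The forward and backward argument in Lemma 2 adapts one used in learning theory by Aden-Ali *et al.* [1].

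#### 2.2.4 Results Used

Section 3 is self-contained. Later sections use standard Chernoff–Hoeffding bounds and the following results. A random line in $\mathbb F^u$ is a map $\lambda\mapsto y+\lambda y'$ with $y,y'$ independent and uniform.

**Fact 1 (low-degree test [4]).** *There are constants $\rho_0,c>0$ with the following property. Let $\mathbb F$ be a finite field with $|\mathbb F|\ge cd^3$, and let $\rho\le\rho_0$. Suppose $g:\mathbb F^u\to\mathbb F$ restricts to a polynomial of degree at most $d$ on a random line with probability at least $1-\rho$. Then $g$ differs from some polynomial of total degree at most $d$ on at most a $2\rho$ fraction of the points.*

**Fact 2 ([24]).** *A polynomial of degree $D\ge1$ over $\mathbb F_2$ agrees with the majority function on at most a $1/2+O(D/\sqrt n)$ fraction of $\{0,1\}^n$.*

**Fact 3 (sparse recovery; see [16]).** *For vectors in $\mathbb Z^m$ with polynomially bounded entries, a randomized linear sketch of $O(k\log m)$ bits returns the vector if it has at most $k$ nonzero entries, and otherwise reports that it has more. The error probability can be made $m^{-c}$ for any constant $c$.*

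## 3 Simulating Resilient Scans

Fix a seed, so that the scan is a deterministic automaton with at most $2^s$ states. Our aim is to find a state in which *some* delivery of $A$ ends, while learning very little about $A$. Resilience then makes the answer of that state acceptable.

### 3.1 The Framework

For a state $q$ and a set $B$, let $q\cdot B$ be the state reached from $q$ by reading $B$ in increasing order. An object $x$ is *hidden by $K$ at $q$* if

$$q\cdot B=q\cdot(B'\cup\{x\})\qquad\text{for some }B,B'\subseteq K. \tag{1}$$

Otherwise $x$ is *exposed*. Every member of $K$ is hidden, by taking $B=B'=\{x\}$. Enlarging $K$ keeps hidden objects hidden.

Suppose we know that $K\subseteq A$. Then (1) disposes of $x$ without our learning whether $x\in A$. The delivery continues with $B'\cup\{x\}$ if $x$ is present, and with $B$ if it is not. The next state is the same, and the extra copies of members of $K$ are merely duplicates.

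**Example 1.** If the scan keeps the largest ID, then $x$ is hidden whenever $K$ contains a larger object. If it keeps the bitwise XOR of all IDs read, then $x$ is hidden exactly when it lies in the span of $K$.

**Lemma 1.** *For any state $q$ and any list $x_1,\dots,x_t$, there are at most $s$ indices $i$ such that $\{x_j:j\ne i\}$ leaves $x_i$ exposed at $q$.*

**Proof.** Each such $x_i$ occurs only once in the list. If there were more than $s$ of them, two different subsets $B,C$ of them would satisfy $q\cdot B=q\cdot C$. Exchanging the names if necessary, choose $x_i\in C\setminus B$. Then $B$ and $B'=C\setminus\{x_i\}$ satisfy (1) and avoid $x_i$, a contradiction. ∎

Each use of (1) may change the state, so we need one set $K$ that works at all states. Call $K$ a *$\theta$-screen* for $V$ if, at every state, it leaves at most $\theta|V|$ objects of $V$ exposed.

**Lemma 2.** *Let $V\ne\emptyset$ and $0<\theta\le1/2$, and let $k\ge20s/\theta$ be even. The set of $k$ independent uniform draws from $V$ fails to be a $\theta$-screen for $V$ with probability at most $e^{-\theta k/16}$.*

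**Proof.** Let the draws be $x_1,\dots,x_k$, put $h=k/2$, and fix a state $q$. Let $Y_t$ indicate that $\{x_1,\dots,x_{t-1}\}$ leaves $x_t$ exposed at $q$. Put $Y=\sum_{t=h+1}^kY_t$.

We first argue backwards. Condition on the multiset of the first $t$ draws and on all later draws. This determines $Y_{t+1},\dots,Y_k$, while $x_t$ is a uniformly random entry of the multiset. By Lemma 1, $Y_t=1$ with conditional probability at most $s/t$. Applying this for $t=h+1,\dots,k$ in turn gives

$$E[2^Y]\le(1+s/h)^h\le e^s. \tag{2}$$

We next argue forwards. Let $u_t$ be the fraction of $V$ that the first $t-1$ draws leave exposed at $q$. Since $E[2^{-Y_t}\mid x_1,\dots,x_{t-1}]=1-u_t/2$, we have

$$E\prod_{t=h+1}^k\frac{2^{-Y_t}}{1-u_t/2}=1.$$

Let $\mathcal E$ be the event that all $k$ draws together leave more than a $\theta$ fraction exposed at $q$. On $\mathcal E$, monotonicity gives $u_t>\theta$ for every $t$. Hence

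$$E[2^{-Y}\mathbf 1_{\mathcal E}]\le(1-\theta/2)^h\le e^{-\theta k/4}. \tag{3}$$

By Cauchy–Schwarz, (2) and (3) give $P(\mathcal E)\le e^{s/2-\theta k/8}$. Now sum over the at most $2^s$ states and use $(1/2+\ln2)s\le\theta k/16$. ∎

Both simulations keep a state $q$, initially the start state, and a set $U$ of *pending* objects, initially $\mathcal D$. An object leaves $U$ either by being discarded, when it is known not to be in $A$, or through Algorithm 1. Ties are broken in a fixed order.

**Algorithm 1** Sweep($K$)

```
Input: the current q and U; a set K ⊆ A.
Output: updated q and U.
Description:
1: while some x ∈ U is hidden by K at q do
2:    take the first such x, and the first B, B' satisfying (1);
3:    q ← q·B;  U ← U − {x};
```

**Lemma 3.**

*(a) A sweep with a $\theta$-screen for $V$ leaves at most $\theta|V|$ objects of $V$ pending.*

*(b) Suppose sweeps and discards have emptied $U$. Let $W$ be the union of the sets used in the sweeps. Then every $A'$ with $W\subseteq A'\subseteq A$ has a delivery of length at most $m^2$ that ends in the final state $q$.*

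**Proof.** When a sweep stops, every pending object is exposed at the current state. This proves (a).

For (b), write one block for each execution of line 3: write $B'\cup\{x\}$ if $x\in A'$, and $B$ otherwise. By (1), this stream passes through the states of the simulation. Every block is contained in $A'$. No member of $A'$ is discarded, so each is written at the step where it leaves $U$. There are at most $m$ blocks, each of size at most $m$. ∎

### 3.2 Simulation by Tests

A deterministic procedure cannot sample from $A$. We instead look inside $A$ for a screen for the *pending part of the domain*, by the method of conditional probabilities. If that search gets stuck, it reveals many absent objects.

Put $k=40s$. For the current $U$ and a list $X$ of at most $k$ objects, complete $X$ to length $k$ by independent uniform draws from $U$. Let $\Phi(X)$ be the probability that the result is not a $1/2$-screen for $U$. This number does not depend on $A$, so computing it takes no tests.

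**Algorithm 2** Simulation by Tests

```
Input: the automaton; test access to A.
Output: a state q.
Description:
1: while U ≠ ∅ do                       (one phase)
2:    X ← the empty list;
3:    repeat k times
4:       Q ← {x ∈ U : Φ(X,x) ≤ (33/32)·Φ(X)};
5:       test Q;
6:       if A ∩ Q = ∅ then U ← U − Q and go to line 1;
7:       find x ∈ A ∩ Q by binary search and append it to X;
8:    Sweep(the set of objects in X);
9: return q;
```

**Theorem 1.** *For every automaton with at most $2^s$ states and every $A$, Algorithm 2 makes $O(s\log^2m)$ tests. It finds a state $q$ and a set $W\subseteq A$ of size $O(s\log m)$ such that every $A'$ with $W\subseteq A'\subseteq A$ has a delivery of length at most $m^2$ ending in $q$.*

*Consequently, a task with a resilient $s$-bit scan can be solved with the same confidence by $O(s\log^2m)$ adaptive tests. If the scan is deterministic, so is the procedure.*

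**Proof.** The average of $\Phi(X,x)$ over $x\in U$ is $\Phi(X)$. Markov's inequality therefore gives $|Q|\ge|U|/33$ in line 4. (If $\Phi(X)=0$, then $Q=U$.) A phase that ends in line 6 thus shrinks $U$ to at most $32/33$ of its size.

By Lemma 2, the empty list has $\Phi\le e^{-k/32}$. If a phase reaches line 8, then

$$\Phi(X)\le(33/32)^ke^{-k/32}<1.$$

For a full list, $\Phi$ is either $0$ or $1$. So $X$ is a screen, and the sweep at least halves $U$ by Lemma 3(a).

There are therefore $O(\log m)$ phases. Each finds at most $k$ objects and makes at most $k(1+\lceil\log m\rceil)$ tests. Lemma 3(b) gives the claim about $q$ and $W$.

For the consequence, draw the seed, run Algorithm 2, and return the answer of $q$. It is acceptable whenever the seed is correct for all deliveries of $A$ of length at most $m^2$. ∎

There is a converse once scans may also be chosen adaptively. In a *protocol*, a coordinator runs a sequence of scans, choosing each from the seed and the earlier final states. Each scan receives its own delivery of $A$, as successive rounds in an unreliable network would. The *cost* is the worst-case total number of bits of the scans. The protocol is *resilient* if, for every $A$, with probability at least $1-\delta$ its answer is acceptable for all choices of deliveries of length at most $m^2$.

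Let $C_\delta(F)$ be the least cost of a resilient protocol for $F$. Let $T_\delta(F)$ be the least worst-case number of adaptive tests that solves $F$ with confidence $1-\delta$.

**Theorem 2.** *For every task $F$ and every $\delta$,*

$$C_\delta(F)\le T_\delta(F)\le O\big(C_\delta(F)\log^2m\big).$$

*The same holds with both models deterministic.*

**Proof.** A test is a one-bit scan whose result does not depend on the delivery. Conversely, replace every scan of a protocol by Algorithm 2. By Theorem 1, the resulting states form an execution of the protocol on some deliveries of $A$. ∎

### 3.3 Simulation by Samples

Random samples reduce the number of rounds. Let $\log m\le s\le m$ and $1\le r\le\lceil\log m\rceil$. Put $\theta=\frac12(s/m)^{1/r}$, and let $k$ be the least even integer that is at least $20s/\theta$.

**Algorithm 3** Simulation by Samples

```
Input: the automaton; r; sample access to A.
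Output: a state q, or "failure".
Description:
1: repeat r times
2:    K ← a k-sample of A ∩ U;
3:    Sweep(K);
4:    if |K| < k then discard all of U and return q;
5: return "failure";
```

**Theorem 3.** *For these parameters, Algorithm 3 takes at most $r$ samples of size $k=O(s(m/s)^{1/r})$. It reports failure with probability at most $1/m$. Otherwise it returns a state in which some delivery of $A$ of length at most $m^2$ ends.*

*Thus a resilient scan is simulated with confidence $1-\delta-1/m$. In particular, $\lceil\log m\rceil$ samples of size $O(s)$ suffice.*

**Proof.** If $|K|<k$, then $K$ contains all pending members of $A$, and the sweep removes them. The discard in line 4 is therefore valid, and Lemma 3(b) applies.

Otherwise $K$ is a uniform $k$-subset of $V=A\cap U$. Such a subset can be generated by enlarging the set of $k$ independent draws, and a superset of a screen is a screen. By Lemma 2, $K$ fails to be a $\theta$-screen for $V$ with probability at most $e^{-5s/4}\le m^{-1.8}$.

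The probability that this happens in one of the first $r-1$ rounds is at most $m^{-1.8}\log m\le1/m$. If it does not happen and round $r$ is reached, then Lemma 3(a) gives

$$|A\cap U|\le\theta^{r-1}m\le s(m/s)^{1/r}<k,$$

so round $r$ returns a state. ∎

## 4 Beyond Tests and Samples

We now show that "resilient" cannot be replaced by "tolerant". This is so even for the kind of guarantee studied in [25]: $\epsilon$-approximation, over arbitrary sliding windows, of an aggregate defined on every set.

### 4.1 Outline

The objects describe pieces of a locally decodable encoding of $n$ symbols. The aggregate depends on whether most of the symbols are nonzero. Each object bundles several bits of the encoding, in such a way that a tiny fraction of the bundles already covers most of it. Every delivery then contains $n$ successive, nearly complete passes over the encoding. A scan decodes one symbol per pass and keeps only a counter. Its random choices protect it from a delivery that withholds the bits it needs.

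A test, on the other hand, is well approximated by a low-degree polynomial in the symbols. A small number of tests therefore cannot compute a majority.

The ingredients are standard: polynomial codes and their local decoding and testing [4], bundling of code symbols [3], and polynomial approximation of OR [23]. Decoding a message piece by piece from repeated copies of a locally decodable code is used for noisy streams in [15].

### 4.2 The Aggregate

Let $u$ be a large integer and $d=u^2$. Let $\mathbb F$ be the smallest field of order $2^b\ge d^4$, identified with $\mathbb F_2^b$ by a fixed basis. The polynomials on $\mathbb F^u$ of total degree at most $d$ form a space $\mathcal P$ of dimension

$$n=\binom{u+d}{u}\ge u^u.$$

Since $d<|\mathbb F|$, distinct members of $\mathcal P$ are distinct functions. So there are points $z_1,\dots,z_n$ at which evaluation is a linear bijection $\mathcal P\to\mathbb F^n$. Put $\operatorname{sgn}(P)=1$ if $P(z_i)\ne0$ for more than half of the indices $i$, and $\operatorname{sgn}(P)=-1$ otherwise.

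A *cell* is a pair $(y,a)\in\mathbb F^u\times\mathbb F_2^b$. The encoding of $P$ places the bit $\langle a,P(y)\rangle$ in that cell. There are $N=|\mathbb F|^{u+1}=n^{O(1)}$ cells, and $|\mathbb F|=\operatorname{polylog}n$.

**Lemma 4.** *For some $\ell=O(\log n)$ there is a list of $J=100nN$ tuples of $\ell$ cells, called bundles, such that any $N$ bundles cover at least $0.95N$ cells, and all bundles together cover every cell.*

**Proof.** Choose all entries independently and uniformly. By a union bound over sets of cells and sets of $N$ bundles, the first property fails with probability at most

$$2^N\binom JN0.95^{\ell N}\le(200en\cdot0.95^\ell)^N.$$

This is at most $2^{-N}$ for a suitable $\ell=O(\log n)$. The second property fails with probability at most $Ne^{-100n}$. The sum is less than $1$ for large $u$. ∎

An object is a pair $(j,w)\in\{1,\dots,J\}\times\{0,1\}^\ell$. It *claims*, for each $i\le\ell$, that the $i$th cell of bundle $j$ holds $w_i$. The domain has size $m=J2^\ell=n^{\Theta(1)}$.

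Fix a set $A$ of objects. A point $y$ is *clean* if there is a $v\in\mathbb F$ such that, for every $a$, the set of bits claimed by $A$ for $(y,a)$ is exactly $\{\langle a,v\rangle\}$. Put $g_A(y)=v$ at clean points and $g_A(y)=0$ elsewhere. A line is *sound* if all its points are clean and $g_A$ has degree at most $d$ on it.

Let $\pi(A)$ be the probability that a random line is sound and that an independent uniform bundle occurs in $A$. With $\rho=\min\{\rho_0,1/100\}$, define

$$\gamma(A)=\max\{0,\;1-(1-\pi(A))/\rho\}.$$

If $\gamma(A)>0$, Fact 1 gives a polynomial $P_A\in\mathcal P$ within distance $2\rho$ of $g_A$. It is unique, because distinct members of $\mathcal P$ agree on at most a $d/|\mathbb F|$ fraction of the points. Our aggregate is

$$f(A)=\begin{cases}2+\gamma(A)\operatorname{sgn}(P_A)&\text{if }\gamma(A)>0,\\2&\text{otherwise.}\end{cases}$$

Its values lie in $[1,3]$. When $\gamma(A)>0$, call a cell *spoiled* if some object of $A$ claims a bit for it that differs from the encoding of $P_A$.

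**Lemma 5.** *If $\gamma(A)>0$, then at least $J/2$ bundles occur in $A$, and at most $0.03N$ cells are spoiled.*

**Proof.** We have $\pi(A)>1-\rho$, which gives the first claim. The base point of a random line is uniform, so at most a $\rho$ fraction of the points are unclean. A spoiled cell lies over a point that is unclean or has $g_A(y)\ne P_A(y)$. These points make up at most a $3\rho$ fraction. ∎

### 4.3 Sketch Maintenance

We first compute the sign. The seed *marks* each bundle independently with probability $10/J$. With $\kappa=\lceil200\ln(20n)\rceil$, it also holds independent uniform directions $y_{i,h}\in\mathbb F^u$ for $i\le n$ and $h\le\kappa$.

Phase $i$ decodes $P_A(z_i)$. It has a *slot* $(h,\lambda,a)$ for each $h\le\kappa$, each nonzero $\lambda\in\mathbb F$ and each $a\in\mathbb F_2^b$. That slot watches the cell $(z_i+\lambda y_{i,h},a)$.

A *candidate* is a tuple $(p_1,\dots,p_\kappa)$ of univariate polynomials of degree at most $d$ with a common value at $0$. It *agrees* with slot $(h,\lambda,a)$ if the slot is filled with the bit $\langle a,p_h(\lambda)\rangle$.

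**Algorithm 4** Decoding the Sign

```
Input: a stream of objects.
Output: +1 or −1.
Description:
 1: i ← 1; count ← 0; empty all slots;
 2: for each new object (j,w) do
 3:    if bundle j is marked then reset as in line 1;
 4:    else if i ≤ n then
 5:       fill each empty slot whose cell lies in bundle j
             with the first bit that the object claims for it;
 6:       if at least 90% of the slots are filled then
 7:          take a candidate that agrees with the most slots;
 8:          if its value at 0 is nonzero then count ← count + 1;
 9:          i ← i + 1; empty all slots;
10: on a query, return +1 if count > n/2, and −1 otherwise;
```

The algorithm keeps $O(\kappa|\mathbb F|^2+\log n)=\operatorname{polylog}m$ bits.

**Lemma 6.** *Fix a stream and a window whose set $A$ has $\gamma(A)>0$. Algorithm 4 returns $\operatorname{sgn}(P_A)$ with probability at least $3/4$.*

**Proof.** By Lemma 5, the window contains a marked bundle except with probability $e^{-5}$. The $nN$ most recently seen distinct bundles are all unmarked except with probability $10nN/J=0.1$. Fix marks for which both events hold. The suffix after the last reset then lies inside the window and contains at least $nN$ distinct bundles.

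We show by induction that, on this suffix, each phase decodes correctly and reads at most $N$ distinct bundles. Suppose this holds before phase $i$. Then at least $N$ distinct bundles occur in the rest of the stream. Consider the shortest stretch that begins with phase $i$ and contains $N$ distinct bundles. It is determined by the marks and by the directions of earlier phases. By Lemma 4 it leaves at most 5% of the cells uncovered.

Take any fixed set of at most 5% of the cells. For $\lambda\ne0$, the point $z_i+\lambda y_{i,h}$ is uniform. Hence the fraction of slots watching this set is an average of $\kappa$ independent $[0,1]$-variables, each with mean at most $0.05$. By Hoeffding's inequality it exceeds $0.1$ with probability at most $e^{-\kappa/200}\le1/(20n)$.

Apply this to the uncovered cells and to the spoiled cells. Except with probability $1/(10n)$, the phase ends within the stretch, and the true candidate

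$$p_h(\lambda)=P_A(z_i+\lambda y_{i,h})$$

agrees with at least 80% of the slots.

A candidate with a different value at $0$ differs from the true one in every component. The bits that the two prescribe therefore differ on at least a fraction

$$\tfrac12\Big(1-\frac d{|\mathbb F|-1}\Big)>0.4$$

of the slots. So they cannot both agree with 80% of the slots, and line 7 finds the value $P_A(z_i)$.

The total failure probability is at most $e^{-5}+0.1+n/(10n)<1/4$. ∎

### 4.4 Query Algorithm

**Theorem 4.** *For $0<\epsilon,\delta<1/2$, the aggregate $f$ has a tolerant one-scan $\epsilon$-approximation over sliding windows of arbitrary lengths, with confidence $1-\delta$. In the model of Section 2.1 it uses*

$$\epsilon^{-2}\log(1/\delta)\cdot\operatorname{polylog}(m)\cdot\log L$$

*bits.*

**Proof.** Choose $O(\epsilon^{-2}\log(1/\delta))$ independent pairs, each consisting of a line and a bundle. Whether the line is sound and the bundle occurs is determined by at most $2|\mathbb F|^2+1$ tests: one for each possible bit of each cell over the line, and one for the bundle. As in [25], keep for each test the latest time-stamp at which an object of its set arrived. This answers the test for every window.

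By Hoeffding's inequality, the fraction of successful pairs is within $\epsilon\rho$ of $\pi(A)$ with probability at least $1-\delta/2$. It then gives an estimate $\hat\gamma$ within $\epsilon$ of $\gamma(A)$.

Also run $O(\log(1/\delta))$ independent copies of Algorithm 4, and let $\hat\sigma$ be their majority answer. Return $2+\hat\gamma\hat\sigma$.

If $\gamma(A)=0$, the error is at most $\epsilon$ for either sign. Otherwise Lemma 6 makes the sign correct with probability at least $1-\delta/2$, and the error is again at most $\epsilon$. Since $f\ge1$, this also bounds the relative error. ∎

### 4.5 Lower Bound

**Theorem 5.** *A $1/4$-approximation of $f$ with confidence $2/3$ requires $m^{\Omega(1)}$ adaptive tests. Every resilient protocol for this task therefore has cost $m^{\Omega(1)}$. In particular, this holds for any adaptive sequence of ODI sketches, even on whole streams.*

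**Proof.** For $\xi\in\{0,1\}^n$, let $P_\xi\in\mathcal P$ satisfy $P_\xi(z_i)=\xi_i$ for all $i$. Let $A_\xi$ contain, for each bundle, the object whose claims match the encoding of $P_\xi$. Every cell is covered, so $\pi(A_\xi)=1$. Thus $f(A_\xi)=3$ if most bits of $\xi$ are $1$, and $f(A_\xi)=1$ otherwise. A $1/4$-approximation decides which case holds.

Every cell is an $\mathbb F_2$-linear function of $\xi$. For each object $x$, the indicator $\chi_x(\xi)$ of $x\in A_\xi$ is therefore a polynomial of degree at most $\ell$ over $\mathbb F_2$.

Consider a randomized decision tree of $T$ tests that decides the case, and put $g=\lceil\log(100T)\rceil$. Following [23], replace each test $Q$ by

$$1-\prod_{h=1}^g\Big(1-\sum_{x\in R_h}\chi_x(\xi)\Big),$$

where $R_1,\dots,R_g$ are independent uniform subsets of $Q$. This polynomial has degree at most $g\ell$. For each $\xi$, it differs from the test with probability at most $2^{-g}$.

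For each accepting leaf, multiply these polynomials or their complements along the path to the leaf. The sum over accepting leaves has degree at most $Tg\ell$. It equals the decision of the tree whenever the at most $T$ replacements on the true path are correct. For each $\xi$, it thus equals the majority with probability at least $2/3-1/100>0.65$.

By averaging, some fixed polynomial of this degree agrees with the majority on more than 65% of the inputs. Fact 2 gives $Tg\ell=\Omega(\sqrt n)$. Hence $T=\Omega(\sqrt n/\log^2n)=m^{\Omega(1)}$. The claim about protocols follows from Theorem 2. ∎

## 5 Performance Analysis

We assess the simulation of Section 3 by what it yields in other models and by how many rounds it needs.

### 5.1 Windows, Networks and Deletions

Suppose several sites store overlapping logs of time-stamped observations, and a query names a window. Each round of Algorithm 3 is then one aggregation of the $k$ smallest hash values, restricted to the window and to $U$. Repeated or reordered messages do not affect it. The sites can compute $U$ from the seed and the earlier samples. Any resilient algorithm for whole streams therefore gives a duplicate-insensitive network protocol for any window.

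The simulation also handles deletions. Let $A$ now be the set of objects with nonzero final multiplicity, where multiplicities are polynomially bounded.

**Corollary 1.** *Suppose $F$ has a resilient $s$-bit scan with confidence $1-\delta$, where $\log m\le s\le m$. For $1\le r\le\lceil\log m\rceil$, $F$ can be solved in $r$ scans of a stream with insertions and deletions, with confidence $1-\delta-O(1/m)$. The memory kept between elements is $O(s(m/s)^{1/r}\log^2m)$ bits.*

**Proof.** Implement one round of Algorithm 3 per scan. The earlier samples determine $q$ and $U$, and take $O(rk\log m)$ bits.

For $j=0,\dots,\lceil\log m\rceil$, apply Fact 3 with sparsity $8k$ to the objects of $U$ among the first $\min\{2^j,m\}$ in the random order. If $|A\cap U|\le8k$, the last sketch recovers all of $A\cap U$. Otherwise some prefix contains between $2k$ and $4k$ of its members in expectation. By the Chernoff bound for sampling without replacement, that prefix contains between $k$ and $8k$ of them except with probability $2e^{-k/4}\le2m^{-10}$. Its sketch then yields the $k$-sample. ∎

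For example, the greedy algorithm for maximal matching is deterministic and unaffected by repeated edges. Corollary 1 gives a maximal matching in logarithmically many scans of a dynamic graph stream, with memory nearly linear in the number of vertices. This known result [2, 20] now follows with no argument about graphs. One scan cannot achieve it [10].

### 5.2 Space Efficiency of Stored Objects

The skyband of [25] is a summary made of input objects. Theorem 1 shows that every deterministic approximation algorithm implies a small summary of this kind, with the same approximation factor.

**Corollary 2.** *Let $f\ge0$ be any aggregate. Suppose a deterministic $s$-bit scan returns a value in $[f(A),\alpha f(A)]$ on every delivery of every $A$ of length at most $m^2+m$. Then every $A$ has a subset $W$ of size $O(s\log m)$ such that*

$$f(W\cup E)/\alpha\le f(A\cup E)\le\alpha f(W\cup E)\qquad\text{for all }E\subseteq\mathcal D.$$

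**Proof.** By Theorem 1, $W$ and $A$ have deliveries that end in the same state. Append $E$ to both. The common answer lies in both acceptable intervals. ∎

Lower bounds on the size of such coresets therefore apply, up to a factor $O(\log m)$, to all deterministic scans. For $f(A)=|A|$ we obtain $s=\Omega(m/(\alpha\log m))$, within a logarithmic factor of the bound of Chakrabarti and Kale [7].

### 5.3 Number of Rounds

The largest ID in $A$ can be found by a deterministic scan with $s=\lceil\log(m+1)\rceil$. For this task, the sample size in Theorem 3 is optimal within a factor $O(\log^2m)$. The proof uses the skyband count of [25, Theorem 4].

**Theorem 6.** *A procedure that finds $\max A$ with confidence $2/3$ from $r$ adaptive $k$-samples has $k=\Omega(m^{1/r}/\log m)$.*

**Proof.** Run the procedure on the $m$ inputs $\{1,\dots,a\}$, with the same coins and random orders for all of them. Fix a history, and with it the next set $U$.

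As $a$ grows, the sample changes only when a new member of $U$ is among the first $k$, in the random order, of those included so far. For the $j$th member of $U$ this has probability $\min\{1,k/j\}$. The expected number of different samples is thus at most $1+k(1+\ln m)$.

Each round uses a fresh order, so the expected number of different histories after $r$ rounds is at most $(1+k(1+\ln m))^r$. Each history is correct for at most one value of $a$. This quantity must therefore be at least $2m/3$. ∎

## 6 Conclusions

If correctness must survive an ordering and duplication chosen with knowledge of the seed, then adaptive FM-style tests simulate every one-scan algorithm with polylogarithmic overhead. So do logarithmically many distinct samples. If the stream is fixed before the seed, a sliding-window algorithm can use exponentially less memory than any sequence of duplicate-insensitive sketches.

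Three questions remain. Our simulations search for collisions in an automaton and may take exponential time, and it would be useful to know when they can be made efficient. Theorem 2 lets each scan receive its own delivery, and we do not know whether it holds when all scans read the same stream. Finally, the aggregate of Section 4 was built for the separation, and we do not know whether a natural one behaves in the same way.
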